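# Calibrated Distillation Weights Are Near-Optimal in the Exact Trust Region at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn on-policy distillation moves a student toward a teacher with a separate weight at each turn. A recent analysis sets that weight to the covariance of the distillation signal with the return, divided by the variance of the signal. It proves the rule optimal once the reward is linearized and the KL divergence is replaced by a quadratic, with a remainder that grows with the number of turns. We remove both approximations. Let $\alpha$ be the step size and $\varepsilon$ the cap on the weighted signal of one turn, with $0<\alpha\le\varepsilon\le\frac12$. At every horizon, the same weights attain at least the fraction $1-(\alpha+\varepsilon)^2$ of the best exact KL-penalized gain of any capped assignment. They attain at least the same fraction of the best reward improvement within their exact KL radius. For the penalized gain the bound is within $1/32$ of the worst case, its leading constant is optimal, and the rule can fail as soon as $\alpha+\varepsilon>1$. We also determine the leading constant for the constrained problem when the cap is inactive, and show that pooling the weights over states admits no horizon-free penalized guarantee.

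## 1 Introduction

On-policy distillation lets a teacher score the actions that a student samples (Agarwal et al., 2024). In a multi-turn task the teacher helps at some turns and misleads at others, so the update needs a weight for each turn. Anonymous (2026), whose method is called TACT, derive this weight by projecting the advantage onto the distillation signal. Their Proposition 2 states that the nonnegative part of the projection maximizes the first-order reward under a bound on the second-order divergence.

That statement concerns an infinitesimal update. A finite update changes which states the later turns visit, and with them both the reward and the divergence. Their bound on this effect requires a step that shrinks with the horizon, and they leave the moved states beyond second order as an open problem. The difficulty is real: at any fixed step size, the exact divergence of a weight profile can exceed its quadratic approximation by an arbitrary factor (Section 4.2).

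We compare the projection directly with the exact optimum, by backward induction over the turns. A projection can lose in two ways. It can misjudge the curvature at its own turn, and it can fail to steer toward states where more gain remains. The first loss is largest when one action nearly decides the return, and in that situation almost no gain remains to steer toward. A convex potential makes this trade-off quantitative.

- We prove that the projection is $(1-(\alpha+\varepsilon)^2)$-optimal for the exact reward and the exact divergence. The result holds at every horizon, in stochastic environments, and without a lower bound on any variance or gain. The earlier optimality statement is its zero-step limit.
- We give one-turn instances that match the leading constant and the threshold $\alpha+\varepsilon=1$. To leading order, the worst case over all horizons is therefore the worst case over one turn.
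- We show that pooling the projection over a class of turns can make the penalized gain arbitrarily negative.

## 2 Related Work

**Weighted on-policy distillation.** The model, the projection rule, and the question come from Anonymous (2026), the closest earlier work. Wang et al. (2026) define optimal token weights by a bilevel program and prove, under smoothness conditions, that their update improves on uniform weights. Sabbaghi et al. (2026) prove reward improvement for an advantage-weighted distillation step. Sadagopan et al. (2026) obtain the variance of the log-ratio as a first-order utility at a fixed prefix. These guarantees are local or compare with a baseline. Ours compares a finite step with the best assignment, and we know of no earlier approximation ratio for this problem.

**Trust regions.** The classical bounds control the additive error of a surrogate reward (Kakade & Langford, 2002; Schulman et al., 2015). Li et al. (2025) lower the explicit horizon factor from $T^2$ to $T^{3/2}$ or $T$, and Qi et al. (2026) give a bound in the cumulative token divergence. Such bounds certify improvement when the surrogate gain exceeds the error. Our guarantee is multiplicative, so it remains informative however small the attainable gain is.

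**Regularized dynamic programming.** The recursion we use is standard for regularized decision processes (Geist et al., 2019). Convergence results such as those of Cen et al. (2022) concern repeated updates of an unrestricted policy, whereas we study one update along a prescribed signal. Proving a horizon-free inequality by a potential and a one-step estimate follows the Bellman function method of Burkholder (1984).

## 3 Turn-Level Weights under the Exact Reward and Divergence

### 3.1 The Reweighted Policy and Its Net Gain

An *instance* has finitely many tasks, action blocks, and environment responses, and an arbitrary finite bound on the number of turns. A state $s$ is the full history before a turn. The student draws a block $a\sim p_s$, the environment responds at random, and the finished rollout earns a return $R\in[0,1]$.

Each state carries a signal $\ell_s(a)$ with
$$\mathrm E_{p_s}[\ell_s]=0,\qquad |\ell_s|\le L .$$
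In distillation this is the centered teacher–student log-ratio, recentered if it has been clipped. We use no other property of it. Its gain and variance under the student are
$$g(s)=\mathrm E[\ell_s(a)R\mid s],\qquad V(s)=\mathrm E[\ell_s(a)^2\mid s].$$

A *profile* $\boldsymbol w$ assigns each state a weight $w(s)\in[0,\varepsilon/L]$, which includes the step size. The updated policy draws blocks from
$$p_s^{(w(s))}(a)\propto p_s(a)\,e^{w(s)\ell_s(a)} .$$
This is the update of Anonymous (2026), whose smallness condition is $\varepsilon=\frac12$. The *calibrated profile* at step size $\alpha$ is their capped projection,
$$w^{\rm c}(s)=\min\Big\{\alpha\,\frac{\max\{g(s),0\}}{V(s)},\ \frac{\varepsilon}{L}\Big\},\tag{1}$$
with $w^{\rm c}(s)=0$ when $V(s)=0$.

Let $P_{\boldsymbol w}$ be the law of the rollout after the update. The reward improvement, the divergence, and the *net gain* are
$$I(\boldsymbol w)=\mathrm E_{P_{\boldsymbol w}}R-\mathrm E_{P_{\boldsymbol 0}}R,\qquad \Delta(\boldsymbol w)=\mathrm{KL}(P_{\boldsymbol w}\|P_{\boldsymbol 0}),\qquad G(\boldsymbol w)=I(\boldsymbol w)-\frac{\Delta(\boldsymbol w)}{\alpha}.$$
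The net gain is the Lagrangian of the trust-region problem, and (1) maximizes its linear–quadratic approximation. We write
$$G^\star=\max_{\boldsymbol w}G(\boldsymbol w),\qquad K=\alpha+\varepsilon .$$

### 3.2 The Gain That Remains at a State

Let $Z(s)$ be $\alpha$ times the best net gain of a rollout started at $s$. Let $Z'(s,a)$ be the expectation of $Z$ at the next state, given the block $a$. Write
$$A(s,a)=\alpha\big(\mathrm E[R\mid s,a]-\mathrm E[R\mid s]\big)$$
for the scaled advantage of the student.

**Lemma 1 (Remaining gain).** *For $0<\alpha\le\frac12$, every state $s$, and every block $a$,*
$$0\le Z(s),\,Z'(s,a)\le\min\Big\{\frac{\alpha^2}{8},\ \frac35\,\alpha\big(\alpha-|A(s,a)|\big)\Big\}.$$

Appendix B gives the proof. The second bound vanishes when a block changes the expected return by its full range.

### 3.3 Optimality of the Projection in the Exact Trust Region

**Theorem 1 (Near-optimal assignment at every horizon).** *Let $0<\alpha\le\varepsilon\le\frac12$. In every instance,*
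$$G(\boldsymbol w^{\rm c})\ \ge\ \big(1-(\alpha+\varepsilon)^2\big)\,G^\star+\alpha\,(G^\star)^2 .\tag{2}$$

The form of the factor comes from a quadratic. For $|k|<1$, the choice $u=t$ attains the fraction $1-k^2$ of the maximum of $tu-\frac12(1+k)u^2$. The curvature of the reward contributes about $\alpha$ to $k$ in the worst case, and the skewness of the signal about $\varepsilon$. The theorem says that this factor survives all higher-order terms and all movement of the states. The last term of (2) is what allows the induction to close. Appendices C and D contain the proof.

**Corollary 1 (Exact trust region).** *Under the same hypotheses, suppose $K<1$. Every profile with $\Delta(\boldsymbol w)\le\Delta(\boldsymbol w^{\rm c})$ satisfies*
$$I(\boldsymbol w^{\rm c})\ge(1-K^2)\,I(\boldsymbol w).$$
*If the cap is inactive, meaning that $\alpha Lg(s)\le\varepsilon V(s)$ at every state, then*
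$$I(\boldsymbol w)\le\Big(1+\big(\tfrac12+\varepsilon\big)\frac{K^2}{1-K^2}\Big)\,I(\boldsymbol w^{\rm c}).\tag{3}$$

The corollary contains Proposition 2 of Anonymous (2026) as a limit. Fix an instance and nonnegative weights $\boldsymbol v$ whose second-order divergence is strictly below that of $\max\{g,0\}/V$. Apply the corollary to $\alpha\boldsymbol v$, with $\varepsilon$ a large constant multiple of $\alpha$, and let $\alpha\to0$. The first-order reward of $\boldsymbol v$ is then at most that of the projection. Continuity and scaling give the statement at every radius.

## 4 Limits of the Projection

### 4.1 The Constant and the Threshold

Let $\rho(\alpha,\varepsilon)$ be the infimum of $G(\boldsymbol w^{\rm c})/G^\star$ over all instances with $G^\star>0$.

**Proposition 1 (Sharpness).**

*(a) For $0<\alpha\le\varepsilon\le\frac12$,*
$$1-K^2\ \le\ \rho(\alpha,\varepsilon)\ \le\ 1-K^2+\frac{\varepsilon K^2(1-K)}{(1+K)^2}.$$
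*The two bounds differ by at most $\min\{\varepsilon K^2,\frac1{32}\}$.*

*(b) For all $\alpha,\varepsilon>0$ with $K>1$, some instance has $G(\boldsymbol w^{\rm c})<0<G^\star$.*

*(c) As $\varepsilon\to0$, uniformly in $0<\alpha\le\varepsilon$, there are instances with an inactive cap and profiles with $\Delta(\boldsymbol w)=\Delta(\boldsymbol w^{\rm c})$ such that*
$$I(\boldsymbol w)\ge\big(1+(\tfrac12-O(\varepsilon))K^2\big)I(\boldsymbol w^{\rm c})>0.$$

*One-turn instances suffice in all three parts.*

The worst relative loss is thus $(1+O(\varepsilon))K^2$ in the penalized problem, and $(\frac12+O(\varepsilon))K^2$ in the constrained problem with an inactive cap. At $\varepsilon=\frac12$, the largest step size that guarantees a nonnegative net gain is exactly $\frac12$, whatever the horizon. At the constants used for TACT, $\alpha=\frac18$ and $\varepsilon=\frac12$, we have $0.609<\rho<0.638$.

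### 4.2 Pooling over Classes of Turns

The TACT algorithm replaces $g/V$ by a ratio $\bar g/\bar V$ of expected totals over a class of turns. The first-order argument applies equally to this pooled weight. The exact guarantee does not.

**Proposition 2 (Pooling).** *Fix $0<\alpha\le\varepsilon\le\frac12$ and $L=1$. There is a sequence of instances with one class in which the pooled weight $\alpha\bar g/\bar V$ lies below the cap and has second-order divergence at most $\alpha^2/16$, while its exact divergence tends to $\infty$ and its net gain to $-\infty$.*

Appendix E constructs the instances for both propositions.

## 5 Conclusion

The state-wise projection uses two moments under the current student and ignores the states that the update moves. It is nevertheless within a second-order factor of the exact optimum, with a step size that need not shrink as turns are added. The leading constant and the failure threshold are already attained by one turn. Moved states do become harmful once weights are shared between states, and a pooled rule with a comparable guarantee remains to be found.

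# Appendix

## A Notation

Rescaling the signal and the weights lets us take $L=1$. At a fixed state we drop $s$, write $\mathrm E$ for expectation under $p_s$, and write $\mathrm E_u$ for expectation under $p_s^{(u)}$. We use the nonnegative functions
$$\chi(y)=e^y-1-y,\qquad \psi(y)=ye^y-e^y+1,$$
and the identity
$$\chi(z+h)=\chi(z)+h(e^z-1)+e^z\chi(h).\tag{4}$$
For $y\le\frac12$ we have $\chi(y)\le\frac35y^2$.

Three classical inequalities enter the proofs.

- *Gibbs:* $\mathrm E_Qf-\mathrm{KL}(Q\|P)\le\log\mathrm E_Pe^f$.
- *Hoeffding:* $\log\mathrm Ee^{X-\mathrm EX}\le\alpha^2/8$ when $X\in[0,\alpha]$.
- *Chebyshev:* $\mathrm Ef_1(X)\,\mathrm Ef_2(X)\le\mathrm E[f_1(X)f_2(X)]$ when $f_1$ and $f_2$ are nondecreasing.

## B Recursion and Remaining Gain

**Recursion.** Let $Y(s)$ be $\alpha$ times the net gain of $\boldsymbol w^{\rm c}$ from $s$, and define $Y'$ in the same way as $Z'$. Put
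$$f(u)=\mathrm E_u[A]-\mathrm{KL}(p^{(u)}\|p),\qquad c=w^{\rm c}(s).$$
Expected advantages telescope along a rollout, and the divergence obeys the chain rule. Therefore $Y=Z=0$ at terminal states, and elsewhere
$$Y=f(c)+\mathrm E_c[Y'],\qquad Z=\max_{0\le u\le\varepsilon}\big\{f(u)+\mathrm E_u[Z']\big\}.\tag{5}$$
The averages of $Y$ and $Z$ over the initial state are $\alpha G(\boldsymbol w^{\rm c})$ and $\alpha G^\star$.

**Proof of Lemma 1.** The zero profile gives $Z\ge0$. Let $\mu=\alpha\mathrm E[R\mid s]$. The Gibbs inequality and convexity of the exponential give
$$Z\le\log\mathrm E[e^{\alpha R}\mid s]-\mu\le\zeta(\mu),\qquad \zeta(\mu):=\log\Big(1+\frac{e^\alpha-1}{\alpha}\mu\Big)-\mu .$$
The function $\zeta$ is concave on $[0,\alpha]$, so Jensen's inequality gives $Z'\le\zeta(\mu+A)$. Hoeffding's inequality for a variable with values in $\{0,\alpha\}$ gives $\zeta\le\alpha^2/8$.

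Moreover $\zeta$ vanishes at both endpoints, with
$$\zeta'(0)=\chi(\alpha)/\alpha\le\tfrac35\alpha,\qquad -\zeta'(\alpha)=\chi(-\alpha)/\alpha\le\tfrac35\alpha .$$
Hence $\zeta(y)\le\frac35\alpha\min\{y,\alpha-y\}$. The points $\mu$ and $\mu+A$ both lie in $[0,\alpha]$, so each is within $\alpha-|A|$ of an endpoint. ∎

## C The Inequality for One Block

In the application, $\xi$ and $z$ are the exponents that the calibrated and the optimal weight give to a block, and $d$ is the change in the remaining gain.

**Lemma 2.** *Let $0<\varepsilon\le\frac12$. Let $A,d,J$ be real numbers such that, with $D=|d|$,*
$$D\le\frac{\varepsilon^2}{8},\qquad |A|+D\le\varepsilon,\qquad |A|+\varepsilon+\frac{9D}{8\varepsilon}\le J\le1.\tag{6}$$
*Let $\xi,z\in[-\varepsilon,\varepsilon]$ satisfy $\xi z\ge0$, and put*
$$\lambda=1-J^2,\qquad \phi(y)=\xi y-\psi(y)+A\chi(y),$$
$$F=\phi(\xi)-\lambda\phi(z)+\lambda(e^\xi-e^z)d+e^\xi d^2 .$$
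*Then $F\ge0$. If $0\le\xi\le z$, then moreover*
$$F\ge\lambda\int_\xi^z\omega(y)\,dy,\qquad \omega(y):=(e^y-e^{-\varepsilon})\big(\chi(y)+\tfrac12\varepsilon y\big).\tag{7}$$

**Proof.** Direct computation gives
$$\phi(y)=(\xi-y)(e^y-1)+(1+A-\xi)\chi(y),\qquad \phi'(y)=\xi-y+(A-y)(e^y-1).\tag{8}$$
In particular $\phi(\xi)\ge0$, which settles $J=1$. Assume $J<1$, and note that $\lambda\le e^{-\varepsilon^2}$. Write $h=|z-\xi|$ and $m=\max\{|\xi|,|z|\}$.

**Quadratic forms.** For $|k|\le J$ and $x,n\ge0$, define
$$\Omega_k(x,n)=J^2(1-k)x^2-2\lambda|k|xn+\lambda(1+k)n^2 .$$
Minimizing over $x$ gives
$$\Omega_k(x,n)\ge\lambda n^2\,\frac{1-k^2/J^2}{1-k}.\tag{9}$$
We need three facts, in which $v\ge0$.

*(Q1) If $|k|\le\frac23J$, then $\Omega_k(x,n)-2\lambda nv+2v^2\ge0$.*

Indeed $\lambda(1-k)\le1+\frac23J-J^2\le\frac{10}9$, so (9) gives $\Omega_k\ge\lambda^2n^2/2$. Complete the square.

*(Q2) If $k\ge0$ and $(J-k)x\ge\lambda v$, the same inequality holds.*

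Its minimum over real $n$, multiplied by $1+k$, equals
$$(J^2-k^2)x^2-2\lambda kxv+(2+2k-\lambda)v^2 .$$
This is nonnegative because $J+k\ge2k$.

*(Q3) If $k\ge0$, then $\Omega_{-k}(x,n)\ge\lambda(J-k)\,n\max\{2x,x+n\}$.*

The two differences are
$$J^2(1+k)x^2-2\lambda Jxn+\lambda(1-k)n^2,\qquad J^2(1+k)x^2-\lambda(J+k)xn+\lambda(1-J)n^2 .$$
The first is positive semidefinite because $1-k^2\ge\lambda$. The second requires $4J^2(1+k)\ge(1+J)(J+k)^2$. This follows from $2J\ge J+k$ and
$$2J(1+k)-(1+J)(J+k)=(J-k)(1-J)\ge0.$$

**Small and large exponents.** Let $0\le k\le|A|+m$, so that $k\le J$. If $m\le\varepsilon/3$, then $k\le\frac23(|A|+\varepsilon)\le\frac23J$, and (Q1) applies to both $k$ and $-k$.

If instead $\tau=m/\varepsilon\in[\frac13,1]$, then (6) gives
$$(J-k)m\ge\tau(1-\tau)\varepsilon^2+\tfrac98\tau D\ge\beta(\tau)D,\qquad \beta(\tau):=\tfrac{73}8\tau-8\tau^2 ,$$
and $m^2/8\ge\tau^2D$. Both $\beta(\tau)$ and $\beta(\tau)+\tau^2$ are concave, with $\beta(\frac13)>2$ and $\beta(1)=\frac98$. Hence
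$$(J-k)m\ge\tfrac98D,\qquad (J-k)m+\tfrac18m^2\ge2D\qquad(m\ge\varepsilon/3).\tag{10}$$

**Case 1: $0\le z\le\xi$.** The quantity $\phi(\xi)-\lambda\phi(z)$ is nondecreasing in $A$. Replace $A$ by $-|A|$ and put $k=|A|+\xi$. By (8),
$$\phi(\xi)-\lambda\phi(z)\ge P:=(1-k)\chi(\xi)-\lambda\big[h(e^z-1)+(1-k)\chi(z)\big].$$
Let $H=2e^{z/2}\sinh(h/2)$ and $W=2\sinh(z/2)$, and define
$$\begin{aligned}
e_1&=2e^z\chi(h)-H^2=2e^z(\sinh h-h),\\
e_2&=2\chi(z)-W^2=2(\sinh z-z),\\
e_3&=2HW-2h(e^z-1)=2(e^z-1)\big(2\sinh(h/2)-h\big).
\end{aligned}$$
Then $e_2\ge0$ and $e_1\ge e_3\ge0$. Identity (4) gives
$$2P=\Omega_k(H+W,H)+(1-k)(e_1-e_3+J^2e_2)+\lambda e_3 .$$
Since $e^\xi-e^z=e^{\xi/2}H$, setting $v=e^{\xi/2}D$ yields
$$2F\ge\Omega_k(H+W,H)-2\lambda Hv+2v^2 .$$
For $m\le\varepsilon/3$, apply (Q1). Otherwise note that $H+W\ge m$ and
$$\lambda v\le e^{\varepsilon/2-\varepsilon^2}D\le e^{1/16}D\le\tfrac98D,$$
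so (10) allows us to apply (Q2).

**Case 2: $\xi\le z\le0$.** Put $x=-\xi$ and $k=|A|\le J/2$. For $r\ge0$,
$$\frac{d}{dr}\phi(-r)=x-r+(A+r)(1-e^{-r})\ge x-(1+k)r .$$
Integrate over $[0,x]$ with weight $J^2$ and over $[x-h,x]$ with weight $\lambda$. Together with (9), this gives
$$2\big(\phi(\xi)-\lambda\phi(z)\big)\ge\Omega_k(x,h)\ge\tfrac34\lambda h^2 .$$
Therefore $2F\ge\frac34\lambda h^2-2\lambda hD+2e^{-\varepsilon}D^2$. This form is nonnegative because $\lambda e^\varepsilon\le e^{1/4}<\frac32$.

**Case 3: $z\le\xi\le0$.** Put $x=-\xi$, $X=1-e^{-x}$, $H=1-e^{-h}$, and $q=A+x$. Then $m=x+h$, $\phi(\xi)=(1+q)\chi(-x)$, and
$$\phi(z)-\phi(\xi)=\int_0^h\big[q-(q+r)e^{-x-r}\big]dr=qXH+q\chi(-h)-e^{-x}\psi(-h).\tag{11}$$
Comparison with the integral of $(1-e^{-r})e^{-r}$ gives $\psi(-h)\ge H^2/2$ and $\chi(-x)\ge X^2/2$. If $q\le0$, it follows that
$$F\ge e^{-x}\big(\tfrac12\lambda H^2-\lambda HD+D^2\big)\ge0.$$

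Suppose $q>0$, and put $k=q+h=A+m$. Using $\chi(-h)=h-H$ and $\psi(-h)=hH-\chi(-h)$, rewrite (11) as
$$\phi(z)-\phi(\xi)=kXH-h^2+(1+k-X)\chi(-h).$$
The alternating series gives $2\chi(-h)\le h^2(1-h/4)$. Since $X\ge\frac34x$,
$$2-(1+k-X)(1-\tfrac h4)\ \ge\ 1-k+X(1-\tfrac h4)+\tfrac h4\ \ge\ 1-k+\tfrac m4 .$$
Thus $2(\phi(z)-\phi(\xi))\le2kXH-(1-k+\frac m4)h^2$.

Set
$$\hat x=\frac{X}{1+h/2},\qquad \gamma=\frac{e^{-x}}{1+h/2},\qquad v=\gamma D .$$
The inequality $H\le h/(1+h/2)$ gives $XH\le\hat xh$ and $(e^\xi-e^z)D\le hv$. Also $e^\xi D^2\ge v^2$ and
$$2\phi(\xi)\ge(1+q)(1+h)\hat x^2\ge(1+k)\hat x^2 .$$
Combining these bounds,
$$2F\ge\Omega_{-k}(\hat x,h)+\tfrac14\lambda mh^2-2\lambda hv+2v^2 .$$
For $m\le\varepsilon/3$, apply (Q1). Otherwise use (Q3), together with $\hat x\ge\gamma x$ and $\gamma\le1$, to obtain
$$2F\ge\gamma\lambda h\Big[(J-k)\max\{2(m-h),m\}+\tfrac14mh-2D\Big].$$
For fixed $m$ and $k$, the bracket is affine in $h$ on $[0,m/2]$ and increasing afterwards. By (10) it is nonnegative at $h=0$ and at $h=m/2$, so $F\ge0$.

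**Case 4: $0\le\xi\le z$.** We prove (7), which implies $F\ge0$. Put $b=A+d$ and $k=b+\varepsilon^2/2$. By (6), $|b|\le\varepsilon$ and $J\ge|b|+\varepsilon$.

For $0<y\le\varepsilon$, let
$$U=e^y-1,\qquad C=\frac{\chi(y)}y\le\min\Big\{\frac U2,\frac3{10}\Big\},\qquad S=1-e^{-\varepsilon}\le\min\Big\{\varepsilon,\frac25\Big\}.$$
Then
$$\frac{(b-y)U+\omega(y)}{y}=b+\frac{\varepsilon S}2+(b+S)C-U\Big(1-\frac\varepsilon2-C\Big)\le k+\frac9{10}C-\frac9{20}U\le k .$$
By (8), this says $\phi'(y)+e^yd+\omega(y)\le\xi-(1-k)y+d$. Integrate over $[\xi,z]$, and use
$$2\phi(\xi)\ge(1+A-\varepsilon)\xi^2,\qquad 2e^\xi d^2-2\lambda hd\ge-\tfrac12\lambda^2h^2 .$$
The result is
$$2\Big(F-\lambda\int_\xi^z\omega\Big)\ge J^2(1+A-\varepsilon)\xi^2-2\lambda k\xi h+\tfrac12\lambda(1+J^2-2k)h^2 .$$
If $k\le0$, every term is nonnegative. If $k>0$, the form is positive semidefinite once
$$\tfrac43J(1+J^2-2k)\ge2\lambda k\qquad\text{and}\qquad J(1+A-\varepsilon)\ge\tfrac43k,\tag{12}$$
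because the product of these inequalities is the discriminant condition.

For the first, let $J_0=|b|+\varepsilon\le J$. We have
$$J_0+\tfrac14J_0^2-2|b|-\varepsilon^2=(\varepsilon-|b|)\big(1-\tfrac14(3\varepsilon+|b|)\big)\ge0,$$
so $2k\le J+J^2/4$. It remains to observe that
$$\tfrac43\big(1-J+\tfrac34J^2\big)-(1-J^2)\big(1+\tfrac14J\big)=\tfrac13-\tfrac{19}{12}J+2J^2+\tfrac14J^3>0,$$
since $(19/12)^2<8/3$.

For the second, let $\nu=1+b/\varepsilon\in(\frac34,2]$. Then $k\le\varepsilon(\nu-\frac34)$ and $J\ge\varepsilon\nu$, so $\frac43k/J\le\frac43-\frac1\nu$. On the other side,
$$1+A-\varepsilon\ge1-\varepsilon(2-\nu)-D\ge\frac\nu2-\frac1{32}.$$
Finally $\frac\nu2+\frac1\nu\ge\sqrt2>\frac43+\frac1{32}$, which proves (12). ∎

## D Induction over Turns

**Proof of Theorem 1.** Let $\Phi(y)=(1-K^2)y+y^2$. We prove $Y\ge\Phi(Z)$ at every state by backward induction. Averaging over the initial state and applying Jensen's inequality then gives (2). The claim holds at terminal states.

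**Reduction to one turn.** Fix a state whose successors satisfy the claim. Convexity of $\Phi$ gives $Y'\ge\Phi(Z')$. Let $u$ attain the maximum in (5), and put
$$d=Z'-Z,\qquad J=\sqrt{K^2-2Z},\qquad \lambda=1-J^2=\Phi'(Z).$$
Lemma 1 and $2\alpha\le K\le1$ give $1.9\alpha<J\le1$. Since $\Phi(Z')=\Phi(Z)+\lambda d+d^2$, the recursion (5) yields
$$Y-\Phi(Z)\ge f(c)+\mathrm E_c[\lambda d+d^2],\qquad 0=f(u)+\mathrm E_u[d].\tag{13}$$

**Hypotheses of Lemma 2.** Fix a block and let $B=\max\{Z,Z'\}$, so that $|d|\le B$. Lemma 1 gives $B\le\varepsilon^2/8$ and $\alpha-|A|\ge\frac{5B}{3\alpha}\ge B$. The first two conditions of (6) follow. For the third,
$$K-J=\frac{2Z}{K+J}\le\frac{B}{1.95\,\alpha},$$
and therefore
$$J\ge|A|+\varepsilon+\Big(\frac53-\frac1{1.95}\Big)\frac B\alpha\ge|A|+\varepsilon+\frac{9|d|}{8\varepsilon}.$$

**Removing the normalizers.** Let $N_r=\mathrm Ee^{r\ell}$ and $\Theta(r)=N_r\log N_r-N_r+1$. Because the signal is centered, $N_r\ge1$, and both $N_r$ and $\Theta(r)\ge0$ are nondecreasing for $r\ge0$.

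Let $t=\alpha g/V$, with $t=0$ if $V=0$. Then $\mathrm EA=0$ and $\mathrm E[A\ell]=tV$, so
$$N_rf(r)=rtV+\mathrm E\big[A\chi(r\ell)-\psi(r\ell)\big]+\Theta(r).$$
Multiply the first relation in (13) by $N_c$, and subtract $\lambda N_u$ times the second. With $\xi=c\ell$, $z=u\ell$, and $F$ as in Lemma 2, we obtain
$$N_c\big(Y-\Phi(Z)\big)\ge\mathrm E[F]+(t-c)(c-\lambda u)V+\Theta(c)-\lambda\Theta(u).\tag{14}$$
The middle term is nonnegative, since $t>c$ forces $c=\varepsilon\ge\lambda u$, and $t<c$ forces $c=0$. If $u\le c$, then $\Theta(c)\ge\lambda\Theta(u)$, and $F\ge0$ completes the step.

**The case $u>c$.** Write $\ell_+$ and $\ell_-$ for the positive and negative parts of $\ell$, which have equal means. For $0\le r\le\varepsilon$,
$$N_r-1=\mathrm E\chi(r\ell)\le\mathrm E\big[\chi(r\ell_+)+\tfrac12r^2\ell_-\big]\le\mathrm E\big[\chi(r\ell_+)+\tfrac12\varepsilon r\ell_+\big],$$
$$\frac{dN_r}{dr}=\mathrm E[\ell e^{r\ell}]\le\mathrm E\big[\ell_+(e^{r\ell_+}-e^{-\varepsilon})\big].$$
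The two final integrands are nondecreasing functions of $\ell_+$. By $\log N_r\le N_r-1$ and Chebyshev's inequality,
$$\Theta'(r)=\log N_r\,\frac{dN_r}{dr}\le\mathrm E\big[\ell_+\,\omega(r\ell_+)\big].$$
Integrate over $[c,u]$. Using (7) on the blocks with $\ell>0$ and $F\ge0$ on the others,
$$\lambda\Theta(u)-\Theta(c)\le\lambda\big(\Theta(u)-\Theta(c)\big)\le\lambda\,\mathrm E\int_{c\ell_+}^{u\ell_+}\omega(y)\,dy\le\mathrm E[F].$$
The right side of (14) is again nonnegative. ∎

**Proof of Corollary 1.** If $\Delta(\boldsymbol w)\le\Delta(\boldsymbol w^{\rm c})$, Theorem 1 gives
$$I(\boldsymbol w)\le G^\star+\frac{\Delta(\boldsymbol w^{\rm c})}\alpha\le I(\boldsymbol w^{\rm c})+\frac{K^2}{1-K^2}\,G(\boldsymbol w^{\rm c}).\tag{15}$$
The first claim follows from $G\le I$.

Suppose the cap is inactive, and consider a state with $c>0$, so that $c=t$. Since $N_c\ge1$,
$$\mathrm E_c[A]=\frac{c^2V+\mathrm E[A\chi(c\ell)]}{N_c}\le\big(1+\tfrac35\varepsilon\big)c^2V .$$
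Let $V_r$ be the variance of $\ell$ under $p^{(r)}$. Its derivative is the third central moment, which is at most $2V_r$ in absolute value. Hence $V_r\ge Ve^{-2r}\ge V(1-2r)$, and
$$\mathrm{KL}(p^{(c)}\|p)=\int_0^crV_r\,dr\ge\big(\tfrac12-\tfrac23\varepsilon\big)c^2V\ge\big(\tfrac12-\varepsilon\big)\mathrm E_c[A].$$
Both sides vanish when $c=0$. Summing over the turns under $P_{\boldsymbol w^{\rm c}}$ gives $\Delta(\boldsymbol w^{\rm c})\ge(\frac12-\varepsilon)\alpha I(\boldsymbol w^{\rm c})$. Thus $G(\boldsymbol w^{\rm c})\le(\frac12+\varepsilon)I(\boldsymbol w^{\rm c})$, and (15) gives (3). ∎

## E Sharpness Constructions

**A rare decisive block.** Fix $t>0$, let $b=1+t/\alpha$, and take $\delta>0$ small. Consider one turn with three single-token blocks.

| Probability | Signal | Return |
|---|---|---|
| $\delta$ | $1$ | $0$ |
| $\sqrt\delta$ | $-b\sqrt\delta$ | $0$ |
| $1-\delta-\sqrt\delta$ | $(b-1)\delta/(1-\delta-\sqrt\delta)$ | $1$ |

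The signal has mean zero, and it is the centered log-ratio of the teacher proportional to $pe^\ell$. Call this instance type $\sigma=+1$. Type $\sigma=-1$ replaces $(\ell,R)$ by $(-\ell,1-R)$.

For both types $\alpha g=t\delta$ and $V=\delta+O(\delta^{3/2})$, so $w^{\rm c}\to\min\{t,\varepsilon\}$ as $\delta\to0$. Also $N_u=1+\delta\chi(\sigma u)+O(\delta^{3/2})$, with the same error for the derivative in $u$. Expanding the probability of the third block and the divergence gives, uniformly in $u\in[0,\varepsilon]$,
$$\frac{\alpha I(u)}\delta\to tu-\sigma\alpha\chi(\sigma u),\qquad \frac{\Delta(u)}\delta\to\psi(\sigma u).\tag{16}$$
Let $\phi_\sigma(u)$ be the first limit minus the second, so that $\alpha G(u)/\delta\to\phi_\sigma(u)$.

**Proof of Proposition 1(a) and (b).** Take $\sigma=+1$ and $t=\varepsilon$. By (8),
$$\phi_+(u)=(\varepsilon-u)(e^u-1)+(1-K)\chi(u).$$
If $K>1$, then $\phi_+(\varepsilon)<0$, whereas $\phi_+(0)=0$ and $\phi_+'(0)>0$. This proves (b).

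For (a), the lower bound is Theorem 1. Put $z=\varepsilon/(1+K)\le\frac13$, so that $\varepsilon-z=Kz$. By (4) and $\chi(Kz)\le K^2\chi(z)$,
$$\begin{aligned}
\phi_+(\varepsilon)-(1-K^2)\phi_+(z)&=(1-K)\big[e^z\chi(Kz)-K^2z(e^z-1)+K^2\chi(z)\big]\\
&\le(1-K)K^2\cdot2e^z(\sinh z-z)\\
&\le\tfrac12(1-K)K^2z^3 .
\end{aligned}$$
The last step uses $e^z<1.4$ and $\sinh z-z<0.17z^3$. Dividing by $\phi_+(z)\ge\frac12(1+K)z^2$ gives the upper bound. Since $(1+K)^2\ge4K$, the gap between the bounds is at most $\varepsilon K(1-K)/4\le\frac1{32}$. ∎

**Proof of Proposition 1(c).** Draw the task uniformly from the two types, with $t=\varepsilon/(1+2K)$. The cap is inactive, $\varepsilon<K\le2\varepsilon$, and $\alpha+t=K+O(K^2)$. For $|C|\le1/K$, give type $\sigma$ the weight
$$u_\sigma=t(1-\sigma K-CK^2),$$
which lies in $[0,\varepsilon]$ when $K$ is small. With an absolute implied constant,
$$\sum_\sigma\big[\psi(\sigma u_\sigma)-\psi(\sigma t)\big]=\sum_\sigma\int_t^{u_\sigma}re^{\sigma r}dr=\big(-2C+O(1)\big)K^2t^2 .$$
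For a large absolute constant $C_0$, this sum has opposite signs at $C=\pm C_0$. By (16) and the intermediate value theorem, for every sufficiently small $\delta$ some $C\in[-C_0,C_0]$ gives exactly $\Delta(\boldsymbol w)=\Delta(\boldsymbol w^{\rm c})$.

For this profile the difference in reward equals the difference in net gain. We have
$$\phi_\sigma'(t)=-(\alpha+t)(e^{\sigma t}-1)=-\sigma Kt\,(1+O(K)),$$
and $\phi_\sigma''=-1+O(K)$ on $[0,\varepsilon]$. Taylor's theorem gives, for both types and uniformly in $|C|\le C_0$,
$$\phi_\sigma(u_\sigma)-\phi_\sigma(t)=\tfrac12K^2t^2(1+O(K)).$$
Since $\alpha I(\boldsymbol w^{\rm c})/\delta\to t^2(1+O(K))$, taking $\delta$ small proves (c). ∎

**Proof of Proposition 2.** Every turn has two equally likely blocks, with signals $+1$ and $-1$. The return is $1$ if the first signal is $+1$, and $0$ otherwise. During the first $n$ turns, a signal $-1$ ends the rollout. If all $n$ signals are $+1$, the rollout continues for $2^n$ further turns.

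Only the first turn has nonzero gain, so $\bar g=\frac12$. The total $\bar V$ is the student's expected number of turns, which lies in $[2,3]$. The pooled weight $u=\alpha/(2\bar V)$ therefore lies in $[\alpha/6,\alpha/4]$, and its second-order divergence is $u^2\bar V/2\le\alpha^2/16$.

After the update, a signal is $+1$ with probability $(1+\tanh u)/2$. The expected number of further turns is then $(1+\tanh u)^n$, which tends to infinity. Each turn contributes a divergence bounded below by a positive constant that depends only on $\alpha$. Hence $\Delta\to\infty$, and $I\le1$ gives $G\to-\infty$. ∎

## F Limitations

The results concern one update of the block distributions with exact state-wise moments, which is the setting of the optimality statement they extend. They do not cover estimation error or the realization of the update by shared network parameters, and we report no experiments. The competitor may use any history-dependent weights under the same cap, but it must move along the same signal. Corollary 1 covers the radii that the calibrated profile reaches with $\alpha\le\varepsilon$. For $K<1$, we determine $\rho(\alpha,\varepsilon)$ only up to the gap in Proposition 1(a).
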